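\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}

\newcommand{\bx}{\bm{x}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\BR}{\textnormal{BayRegret}}

\allowdisplaybreaks

\title{Optimal Bayesian Regret for Online Residential Demand Response via Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In residential demand response, an aggregator repeatedly recruits customers under a budget while learning how likely each one is to opt out. Chen, Nie and Li gave a Thompson sampling algorithm for this problem, with an $n$-dimensional logistic model per customer. Their Bayesian regret bound grows as $\sqrt{T}\log T$ in the horizon, with a coefficient that is exponential in $n$ and in the parameter norm. In this paper, we prove the bound $CD\sqrt{nT}$, where $C$ is a universal constant and $D$ measures the total load. It holds under exact inference for all independent log-concave priors, Gaussian priors included, and for every given sequence of contexts and constraints. It has no logarithmic factor and no lower-order term, and it needs no bound on the parameters or the contexts. A matching lower bound holds for every policy. Arbitrary priors cost at most an extra factor of order $\sqrt{\log T}$, and this factor is unavoidable when the contexts react to past observations. We also give a sharper bound for small budgets.
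\end{abstract}

\section{Introduction}\label{sec:introduction}

\IEEEPARstart{H}{ousehold} appliances can relieve a stressed power grid if enough of their owners agree to curtail them. In an incentive-based demand response (DR) program, a system aggregator (SA) spends a limited budget on recruiting such customers. A recruited customer may still opt out, with a probability that depends on the person and on conditions such as temperature and price. The SA observes only the customers it recruits, so each selection determines both the present load reduction and the data available for later decisions.

Chen, Nie and Li \cite{cnl} modelled this task as a contextual multi-armed bandit (MAB) with $N$ customers, each described by a logistic model with $n$ parameters. Their online learning and selection (OLS) algorithm applies Thompson sampling (TS), starting from a separate Gaussian prior for each customer. For exact Bayesian inference and parameters in $[-L,L]$, they used the eluder dimension of \cite{rvr14} to obtain
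\begin{align}\label{eq:old}
\BR(T)\le O\big(\bar D\,nN^{3/2}e^{nL}\,(\bar d/\underline d)\,\sqrt T\log T\big).
\end{align}
Here $\bar D$ bounds the total load, and the individual loads lie in $[\underline d,\bar d]$. The factor $e^{nL}$ makes \eqref{eq:old} uninformative at practical horizons, and the boundedness assumption excludes Gaussian priors.

Later work gives better rates. To compare them, take unit loads and suppose that at most $K$ customers are selected at a time. Let $\kappa$, which is of order $e^{nL}$, be the inverse of the smallest slope of the link function. For $K=1$, the lifted information ratio of Neu, Olkhovskaya, Papini and Schwartz \cite{neu} gives TS a Bayesian regret of $\tilde O(N\sqrt{nT})$, with logarithmic factors that involve $T$ and $L$. Three other algorithms have frequentist guarantees, which imply Bayesian ones. Applied to the present model with its $Nn$ parameters, reference \cite{liu} gives $\tilde O(Nn\sqrt{KT}+\kappa N^2n^2)$, reference \cite{qin} gives $\tilde O(N\sqrt{nKT})$ after discretization, and reference \cite{bae} gives $\tilde O(\kappa\sqrt{nNT}+(\kappa nN)^{5/2})$ for $K=1$. For linear bandits with Gaussian or strongly log-concave priors, reference \cite{zhu} confines the effect of the prior's scale to an additive term and logarithmic factors. All these bounds contain logarithms of $T$ and depend on the size of the parameter. Moreover, Li, Wang and Zhou \cite{lwz} showed that a factor $\sqrt{\log T}$ is necessary in the minimax regret of linear contextual bandits, where the contexts and the parameter are chosen together.

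In this paper, we show that neither feature is present in the Bayesian regret of OLS. The results use a load parameter $D$, which equals the total load when the loads are constant in time and never exceeds $\bar D(\bar d/\underline d)^{1/2}$.
\begin{itemize}
\item[1)] For independent log-concave priors and any given context sequence, the regret is $O(D\sqrt{nT})$, however large the contexts and however diffuse the priors are. No policy has a better worst-case order.
\item[2)] For unit loads, bounded parameters and at most $K$ selections, the leading term improves to $\sqrt{nNKT}$ times a power of $\log(eN/K)$. This is optimal up to such a power.
\item[3)] For arbitrary priors, and for contexts that react to the history, the regret is $D\sqrt{nT}$ times the square root of a logarithm. This improves \eqref{eq:old} under the original assumptions. For reactive contexts we prove that the logarithm is necessary.
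\end{itemize}

The main contribution is the first result. By the lower bound in 3), it cannot follow from any argument that is also valid for reactive contexts. Its proof rests on a localization. A customer is worth recruiting when its probability of staying in exceeds a threshold set by the other customers. Estimation errors matter only near that threshold, whose prior law is fixed in advance. We therefore measure errors through a monotone function that is flat wherever the threshold is unlikely to fall. At the relevant scale, the resulting class has metric entropy of order $n$ instead of $n\log T$.

The other ingredients have precedents. Trading regret for information arm by arm goes back to \cite{rvr16,bs}. The upper bounds in 3) adapt the method of \cite{neu}, where light posterior tails are also exploited for linear-Gaussian models. Lemma \ref{lem:info} uses a truncated cover as in \cite{wu}, and norm-free logarithmic bounds for logistic prediction with a fixed design are known \cite{qrz}. Lemma \ref{lem:local} uses chaining with a quadratic offset, in the manner of \cite{rs,lrs}.

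Section \ref{sec:problem} states the model and Section \ref{sec:algorithm} recalls the algorithm. The upper bounds are proved in Section \ref{sec:regret} and the lower bounds in Section \ref{sec:lower}. Section \ref{sec:conclusion} concludes, and the appendices contain the auxiliary proofs.

\section{Problem Formulation}\label{sec:problem}

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line, and logarithms are natural.

\subsection{Residential DR Model}

We follow \cite{cnl}. There are $N$ customers and $T$ DR events, which we call rounds. In round $t\in[T]$, customer $i\in[N]$ offers a load reduction $d_{i,t}>0$. If recruited, the customer stays in ($z_{i,t}=1$) with probability $p_{i,t}$ and opts out ($z_{i,t}=0$) otherwise. An SA that knew these probabilities would solve the optimal customer selection (OCS) problem
\begin{align}\label{eq:ocs}
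\max_{\sS\in\sA_t}\ \sum_{i\in\sS}d_{i,t}\,p_{i,t}.
\end{align}
With payments $r_{i,t}$ and budget $b_t$, the feasible family is $\sA_t=\{\sS\subseteq[N]:\sum_{i\in\sS}r_{i,t}\le b_t\}$. Our upper bounds allow any nonempty family $\sA_t$ of subsets of $[N]$, so network constraints may be included.

\subsection{Contextual MAB Modelling}

Let $\bx_{i,t}\in\R^m$ be the feature vector, $\hat\bx_{i,t}:=(1,\bx_{i,t})$ the context, and $n:=m+1$. Customer $i$ has an unknown parameter $\bth_i=(\alpha_i,\bm\beta_i)\in\R^n$, and
\begin{align*}
p_{i,t}=\phi(\hat\bx_{i,t}^\top\bth_i),\qquad \phi(u):=1/(1+e^{-u}).
\end{align*}
The vector $\bTh:=(\bth_i)_{i\in[N]}$ is drawn once from a known prior. We write $f_t^{\bTh}(\sS)$ for the objective in \eqref{eq:ocs} and $\sS_t^*(\bTh)$ for its maximizer, with ties broken by a fixed order on subsets.

The \emph{data} of round $t$ are $\sA_t$ and $(d_{i,t},\hat\bx_{i,t})_{i\in[N]}$. In general they may be functions of the earlier observations. The SA sees the data, selects $\sS_t\in\sA_t$, and observes $(z_{i,t})_{i\in\sS_t}$. Let $\sH_t$ denote everything observed before this selection, and let $\E_t$ and $\PP_t$ denote conditioning on $\sH_t$. Given $(\bTh,\sH_t,\sS_t)$, the variables $z_{i,t}\sim\mathrm{Bern}(p_{i,t})$, $i\in[N]$, are independent.

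\section{Algorithm Design}\label{sec:algorithm}

Algorithm \ref{alg:ols} is the OLS algorithm in the exact form to which \eqref{eq:old} refers. It uses neither the horizon nor the future data. The implementation in \cite{cnl} replaces the update by a variational approximation, which is covered neither by \eqref{eq:old} nor by our results.

\begin{algorithm}
\caption{OLS algorithm \cite{cnl} with exact inference}\label{alg:ols}
\begin{algorithmic}[1]
\STATE \textbf{Input:} the prior $\mathcal P_1$ of $\bTh$.
\FOR{$t=1$ to $T$}
\STATE Receive the data of round $t$ and draw $\hat\bTh_t\sim\mathcal P_t$.
\STATE Select $\sS_t=\sS_t^*(\hat\bTh_t)$ and observe $(z_{i,t})_{i\in\sS_t}$.
\STATE Set $\mathcal P_{t+1}(d\bTh)\propto\prod_{i\in\sS_t}\phi\big((2z_{i,t}-1)\hat\bx_{i,t}^\top\bth_i\big)\,\mathcal P_t(d\bTh)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call a distribution \emph{log-concave} if it has a log-concave density on some affine subspace. Examples are point masses, uniform distributions on boxes, Gaussians, and Gaussians truncated to a box. Each factor in the update involves one customer and is log-concave. Hence parameters that are independent and log-concave under the prior remain so under every posterior, whichever policy collects the observations.

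\section{Performance Analysis}\label{sec:regret}

\subsection{Main Result}

The Bayesian regret of a policy is
\begin{align*}
\BR(T):=\sum_{t=1}^T\E\big[f_t^{\bTh}(\sS_t^*(\bTh))-f_t^{\bTh}(\sS_t)\big].
\end{align*}
Let $\bar d_i$ be the largest possible load of customer $i$, let $\bar d:=\max_i\bar d_i$, and define
\begin{align*}
D:=\sum_{i=1}^N\Big(\frac{\bar d_i}{T}\sum_{t=1}^T\E\, d_{i,t}\Big)^{1/2}.
\end{align*}
If the loads are constant in time, $D$ is their sum. If $\sum_i d_{i,t}\le\bar D$ and $d_{i,t}\ge\underline d$, the Cauchy--Schwarz inequality gives $D\le(N\bar d\bar D)^{1/2}\le\bar D(\bar d/\underline d)^{1/2}$.

Each theorem below uses some of the following assumptions. The first two are those of \cite{cnl}.

\begin{assumption}\label{ass:exact}
OLS samples from the exact posterior, as in Algorithm \ref{alg:ols}.
\end{assumption}

\begin{assumption}\label{ass:bound}
Almost surely, $\|\bTh\|_\infty\le L$ and $\|\hat\bx_{i,t}\|_\infty\le1$ for all $i,t$.
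\end{assumption}

\begin{assumption}\label{ass:given}
The data of the $T$ rounds form an arbitrary deterministic sequence.
\end{assumption}

\begin{assumption}\label{ass:lc}
Under the prior, $\bth_1,\dots,\bth_N$ are independent and log-concave.
\end{assumption}

The analysis in \cite{cnl} also treats loads and contexts as given, and the priors in its algorithm satisfy Assumption \ref{ass:lc}. Exogenous random data, such as weather, reduce to Assumption \ref{ass:given} by conditioning. Our main result does not use Assumption \ref{ass:bound}.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:exact}, \ref{ass:given} and \ref{ass:lc}, for all $N$, $n$ and $T$, the OLS algorithm satisfies
\begin{align*}
\BR(T)\le C\,D\sqrt{nT}.
\end{align*}
\end{theorem}

When few customers can be recruited, the bound improves at long horizons.

\begin{theorem}\label{thm:budget}
Let Assumptions \ref{ass:exact}--\ref{ass:lc} hold, and suppose that every feasible set has at most $K$ elements, where $1\le K\le N$. Then OLS satisfies
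\begin{align*}
\BR(T)\le C\bar d\,\Big[\sqrt{nNKT}\,\log^{3/2}\frac{eN}{K}
+nNe^{nL}\log^2\!\Big(\frac{eN}{K}\Big)\log\Big(e+\frac Tn\Big)\Big].
\end{align*}
\end{theorem}

The next theorem allows any prior, including priors that correlate the customers. Its second part needs only the assumptions of \cite{cnl}. It covers features that depend on past selections, such as fatigue.

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:exact} hold, with an arbitrary prior.
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:given}, $\BR(T)\le CD\sqrt{nT\log(e+T/n)}$.
\item[(b)] Under Assumption \ref{ass:bound}, $\BR(T)\le CD\sqrt{nT\log(e+L\sqrt{nT})}$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}

Assumption \ref{ass:exact} is in force for the rest of this section. We study one customer $i$ at a time and usually drop the index $i$. Let $\kl(p,p')$ be the relative entropy of $\mathrm{Bern}(p)$ with respect to $\mathrm{Bern}(p')$, and define
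\begin{gather*}
Y_t:=\one\{i\in\sS_t^*(\bTh)\},\qquad y_t:=\one\{i\in\sS_t\},\qquad \pi_t:=\E_tY_t=\E_ty_t,\\
\bar p_t:=\E_tp_t,\qquad \sigma_t^2:=\E_t(p_t-\bar p_t)^2,\qquad I_t:=\E_t\,\kl(p_t,\bar p_t),\qquad
\Delta_t:=\E_t[Y_t(p_t-\bar p_t)].
\end{gather*}
The two expressions for $\pi_t$ agree because $\hat\bTh_t$ and $\bTh$ have the same law given $\sH_t$. Throughout, $J\subseteq[T]$ is a deterministic set of $M\ge1$ rounds.

We use four lemmas whose proofs are in Appendix \ref{app:lemmas}. The first splits the regret among the customers and introduces the threshold.

\begin{lemma}\label{lem:decomp}
We have $\BR(T)=\sum_{i,t}\E[d_{i,t}\Delta_{i,t}]$. Under Assumptions \ref{ass:given} and \ref{ass:lc}, for each $i$ and $t$ there is a deterministic function $\tau_t$ of $(\bth_j)_{j\ne i}$, with values in $[-\infty,\infty]$, such that
\begin{align}\label{eq:threshold}
0\le\Delta_t\le\E_t\big[\,|p_t-\bar p_t|\,\one\{|\tau_t-p_t|\le|p_t-\bar p_t|\}\big].
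\end{align}
\end{lemma}

The second bounds the information gained from one customer.

\begin{lemma}\label{lem:info}
For any prior, the following hold.
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:given}, $\sum_{t\in J}\E[\pi_tI_t]\le Cn\log(e+M/n)$.
\item[(b)] Under Assumption \ref{ass:bound}, $\sum_{t=1}^T\E[\pi_tI_t]\le Cn\log(e+L\sqrt{nT})$.
\end{itemize}
\end{lemma}

The third is a localized error bound. Its logarithm is a constant when $R$ is of order $\sqrt{n/M}$.

\begin{lemma}\label{lem:local}
Under Assumption \ref{ass:given}, let $g_t:[0,1]\to[0,R]$, $t\in J$, be deterministic, nondecreasing and $1$-Lipschitz. Then
\begin{align*}
\sum_{t\in J}\E\big[\pi_t\,(g_t(p_t)-g_t(\bar p_t))^2\big]\le Cn\log(e+R^2M/n).
\end{align*}
\end{lemma}

The fourth contains all that we need from log-concavity.

\begin{lemma}\label{lem:shape}
Let $u$ be a log-concave real random variable with mean $\bar u$ and standard deviation $s$. Let $p=\phi(u)$ have mean $\bar p$ and standard deviation $\sigma$, let $\tilde p$ be an independent copy of $p$, and let $q\ge4$.
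\begin{itemize}
\item[(a)] With probability at least $1/4$, $|p-\tilde p|\ge\frac14e^{-3s}\phi'(\bar u)s$.
\item[(b)] If $s\le1/(4q)$, then $(\E|p-\bar p|^q)^{1/q}\le Cq\sigma$.
\item[(c)] If $s>1/(4q)$, then $\bar p(1-\bar p)\le Cq^2\,\E\,\kl(p,\bar p)$.
\end{itemize}
\end{lemma}

Fix $\rho\in(0,1]$ and put
\begin{align*}
q:=4+\log(1/\rho),\qquad \delta:=\sqrt{nq/(\rho M)}.
\end{align*}
Theorem \ref{thm:main} uses $\rho=1$, and Theorem \ref{thm:budget} uses $\rho=K/N$. Call round $t$ \emph{narrow} if the posterior standard deviation of $\hat\bx_t^\top\bth$ given $\sH_t$ is at most $1/(4q)$, and \emph{wide} otherwise. The next lemma is the central step.

\begin{lemma}\label{lem:narrow}
Under Assumptions \ref{ass:given} and \ref{ass:lc},
\begin{align*}
\sum_{t\in J}\E[\Delta_t\one\{t\textnormal{ narrow}\}]\le Cq\delta\Big(\rho M+\sum_{t\in J}\E\pi_t\Big).
\end{align*}
\end{lemma}

\begin{proof}
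\emph{Step 1: levels.} A narrow round has level $0$ if $\sigma_t\le\delta$, and level $k\ge1$ if $2^{k-1}\delta<\sigma_t\le2^k\delta$. H\"older's inequality and Lemma \ref{lem:shape}(b) give $\Delta_t\le Cq\sigma_t\pi_t^{1-1/q}$. For any $\zeta>0$ we have $\pi_t^{1-1/q}\le\zeta^{-1/q}(\pi_t+\zeta)$, as is seen by separating the cases $\pi_t\ge\zeta$ and $\pi_t<\zeta$. Take $\zeta=\rho4^{-k}$, for which $\zeta^{-1/q}\le e\,2^{k/2}$. In a round of level $k\ge0$ this yields
\begin{align}\label{eq:level}
\Delta_t\le Cq\delta\,2^{3k/2}\,(\pi_t+\rho4^{-k}).
\end{align}
The rounds of level $0$ therefore satisfy the claimed bound.

For $k\ge1$, put
\begin{align*}
h_k:=A\,4^k\delta/\rho,\qquad \varepsilon_k:=\rho^28^{-k}/A,
\end{align*}
where $A\ge1$ is a universal constant chosen as follows. In a round of level $k$ we have $h_k\ge A\sigma_t$. Lemma \ref{lem:shape}(b) also applies with exponent $4$, so
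\begin{align*}
\E_t\big[(p_t-\bar p_t)^2\one\{|p_t-\bar p_t|>h_k\}\big]\le \E_t(p_t-\bar p_t)^4/h_k^2\le C\sigma_t^2/A^2 .
\end{align*}
Choose $A$ so that the last expression is at most $\sigma_t^2/2$. Then, in a round of level $k$,
\begin{align}\label{eq:bulk}
\E_t\big[(p_t-\bar p_t)^2\one\{|p_t-\bar p_t|\le h_k\}\big]\ge\sigma_t^2/2\ge4^k\delta^2/8 .
\end{align}

For $w\in\R$ and $h>0$, let $\nu_t(w,h):=\PP(|\tau_t-w|\le h)$. This probability is taken under the \emph{prior}, so $\nu_t$ is a deterministic function. Call a round of level $k\ge1$ \emph{light} if $\nu_t(\bar p_t,2h_k)<\varepsilon_k$, and \emph{heavy} otherwise. All these labels are determined by $\sH_t$.

\emph{Step 2: light rounds.} Define the event
\begin{align*}
B_{t,k}:=\{|\tau_t-p_t|\le h_k\ \text{ and }\ \nu_t(p_t,h_k)<\varepsilon_k\}.
\end{align*}
By Assumptions \ref{ass:given} and \ref{ass:lc}, $\tau_t$ and $p_t$ are independent under the prior. Conditioning on $p_t$ gives $\PP(B_{t,k})\le\varepsilon_k$.

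In a light round of level $k$, the inequality $|p_t-\bar p_t|\le h_k$ implies $\nu_t(p_t,h_k)\le\nu_t(\bar p_t,2h_k)<\varepsilon_k$. Splitting \eqref{eq:threshold} according to whether $|p_t-\bar p_t|>h_k$, we obtain
\begin{align*}
\Delta_t\le\sigma_t^2/h_k+h_k\PP_t(B_{t,k})\le\rho\delta+h_k\PP_t(B_{t,k}).
\end{align*}
Since $h_k\varepsilon_k=\rho\delta2^{-k}$, it follows that
\begin{align*}
\E[\Delta_t\one\{t\text{ light}\}]\le\rho\delta+\sum_{k\ge1}h_k\PP(B_{t,k})\le2\rho\delta .
\end{align*}
The light rounds thus contribute at most $2\rho\delta M$.

\emph{Step 3: heavy rounds.} Fix $k\ge1$. With $\mathrm{Leb}$ denoting Lebesgue measure, define
\begin{align*}
U_t:=\{w\in\R:\nu_t(w,3h_k)\ge\varepsilon_k\},\qquad g_t(w):=\mathrm{Leb}(U_t\cap[0,w]).
\end{align*}
Each $g_t$ is deterministic, nondecreasing and $1$-Lipschitz on $[0,1]$. Fubini's theorem gives $\int_\R\nu_t(w,3h_k)\,dw\le6h_k$, and hence $0\le g_t\le R_k:=6h_k/\varepsilon_k$. The quantity
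\begin{align*}
R_k^2M/n=36A^4\,2^{10k}q\rho^{-7}
\end{align*}
does not depend on $M$, and $\log(e+R_k^2M/n)\le Ckq$.

In a heavy round of level $k$, the whole interval $[\bar p_t-h_k,\bar p_t+h_k]$ lies in $U_t$. Therefore $g_t(p_t)-g_t(\bar p_t)=p_t-\bar p_t$ whenever $|p_t-\bar p_t|\le h_k$. By \eqref{eq:bulk} and Lemma \ref{lem:local},
\begin{align*}
\sum_{t\in J}\E[\pi_t\one\{t\text{ heavy of level }k\}]\le\frac{Cnkq}{4^k\delta^2}=Ck4^{-k}\rho M .
\end{align*}
By \eqref{eq:level}, these rounds contribute at most $Cq\delta\rho M\,k2^{-k/2}$. Summing over $k\ge1$ completes the proof.
\end{proof}

Now take $\rho=1$, so that $q=4$. We claim that
\begin{align}\label{eq:subset}
\sum_{t\in J}\E\Delta_t\le C\sqrt{nM}.
\end{align}
Since $\Delta_t\le1$, we may assume $M\ge n$. Lemma \ref{lem:narrow} gives this bound for the narrow rounds, so it remains to treat the wide ones.

Let $\lambda:=e^2(M/n)^{1/4}$. If $p_t\le\lambda\bar p_t$, then
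$p_t-\bar p_t\le\min\{\lambda\bar p_t,1-\bar p_t\}\le2\lambda\bar p_t(1-\bar p_t)$.
If $p_t>\lambda\bar p_t$, then the inequality $(1-p_t)\log(1-p_t)\ge-p_t$ gives
\begin{align*}
\kl(p_t,\bar p_t)\ge p_t\log(p_t/\bar p_t)-p_t\ge\tfrac12p_t\log\lambda .
\end{align*}
So $\E_t[Y_tp_t\one\{p_t>\lambda\bar p_t\}]$ is at most $2I_t/\log\lambda$. It is also at most $\pi_t$, and hence at most the geometric mean of the two. Together with Lemma \ref{lem:shape}(c), this shows that in a wide round
\begin{align*}
\Delta_t\le C\lambda\,\pi_tI_t+\sqrt{2\pi_tI_t/\log\lambda}.
\end{align*}
By Lemma \ref{lem:info}(a) and the Cauchy--Schwarz inequality, the wide rounds contribute at most
\begin{align*}
C\lambda n\log(e+M/n)+C\sqrt{nM\,\frac{\log(e+M/n)}{\log\lambda}}\le C\sqrt{nM},
\end{align*}
where we used $\log(e+M/n)\le C(M/n)^{1/4}$ and $\log(e+M/n)\le4\log\lambda$. This proves \eqref{eq:subset}.

Finally, apply \eqref{eq:subset} to the deterministic sets $J_v:=\{t:d_{i,t}>v\}$. Since $\int_0^{\bar d_i}|J_v|\,dv=\sum_td_{i,t}$,
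\begin{align*}
\sum_{t=1}^Td_{i,t}\E\Delta_{i,t}=\int_0^{\bar d_i}\sum_{t\in J_v}\E\Delta_{i,t}\,dv
\le C\int_0^{\bar d_i}\sqrt{n|J_v|}\,dv\le C\Big(n\bar d_i\sum_{t=1}^Td_{i,t}\Big)^{1/2}.
\end{align*}
Summing over $i$ and using Lemma \ref{lem:decomp} proves Theorem \ref{thm:main}. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:budget}}

By Lemma \ref{lem:decomp}, $\Delta_{i,t}\ge0$ and $\BR(T)\le\bar d\sum_{i,t}\E\Delta_{i,t}$. Take $J=[T]$ and $\rho=K/N$, so that $q\le4\log(eN/K)$. Since $\sum_i\pi_{i,t}\le K$, Lemma \ref{lem:narrow} bounds the contribution of the narrow rounds of all customers by
\begin{align*}
Cq\delta KT=Cq^{3/2}\sqrt{nNKT}.
\end{align*}
Assumption \ref{ass:bound} gives $\bar p_t\ge\phi(-nL)\ge e^{-nL}/2$. In a wide round, Lemma \ref{lem:shape}(c) then yields
\begin{align*}
\Delta_t\le\pi_t(1-\bar p_t)\le2e^{nL}\pi_t\bar p_t(1-\bar p_t)\le Cq^2e^{nL}\pi_tI_t .
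\end{align*}
Summing over $t$ by Lemma \ref{lem:info}(a), and then over $i$, gives the second term. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:general}}

The inequalities of Cauchy--Schwarz and Pinsker give $\Delta_t\le\sqrt{\pi_t}\,\sigma_t\le\sqrt{\pi_tI_t/2}$. Hence, for each customer,
\begin{align*}
\sum_t\E[d_{i,t}\Delta_{i,t}]\le\Big(\bar d_i\sum_t\E\,d_{i,t}\Big)^{1/2}\Big(\frac12\sum_t\E[\pi_{i,t}I_{i,t}]\Big)^{1/2}.
\end{align*}
Both parts now follow from Lemmas \ref{lem:decomp} and \ref{lem:info}. \hfill$\Box$

\section{Lower Bounds}\label{sec:lower}

The instances in this section have unit loads, unit payments and budget $K$. Thus $D=N$ and $\sA_t=\{\sS:|\sS|\le K\}$. They satisfy Assumption \ref{ass:lc}, and Assumption \ref{ass:bound} with $L=1$.

\begin{theorem}\label{thm:lower}
\mbox{}
\begin{itemize}
\item[(a)] Let $m\ge1$, $1\le K\le N/2$ and $T\ge m\lceil N/K\rceil$. There is an instance satisfying Assumption \ref{ass:given} on which every policy has
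\begin{align*}
\BR(T)\ge c\sqrt{nNKT}\,/\log(eN/K).
\end{align*}
\item[(b)] Let $m\ge2$, $N=2K$ and $T\ge Cn$. There is an instance whose contexts are functions of the earlier observations, on which every policy has
\begin{align*}
\BR(T)\ge cD\sqrt{nT\log(T/n)}.
\end{align*}
\end{itemize}
\end{theorem}

With $K=\lfloor N/2\rfloor$, part (a) matches Theorem \ref{thm:main} up to a universal constant for all $N\ge2$, $m\ge1$ and $T\ge3m$. For general $K$, it matches the leading term of Theorem \ref{thm:budget} up to a power of $\log(eN/K)$. Part (b) shows that Theorem \ref{thm:main} is false without Assumption \ref{ass:given}, and it matches Theorem \ref{thm:general}(b) for $L=1$ and $T\ge Cn^2$.

\subsection{Proof of Theorem \ref{thm:lower}(a)}

Put $M:=\lfloor T/m\rfloor$ and
\begin{align*}
a:=\sqrt{N/(KM)}\le1,\qquad \ell:=\log\big(1+8(e^2-1)N/K\big)>2,\qquad \epsilon:=a/\ell .
\end{align*}
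Let $\alpha_i=0$, and let all $\beta_{i,j}$ be independent with density proportional to $e^{-u/\epsilon}$ on $[0,a]$. Use $m$ consecutive blocks of $M$ rounds. In block $j$, let $\bx_{i,t}$ be the unit vector $\bm e_j$. In any remaining round let $\bx_{i,t}=\bm0$.

Fix a block $j$ and write $u_i:=\beta_{i,j}$. The earlier observations are independent of $(u_i)_i$, so they act as internal randomness of the policy. Direct integration gives
\begin{align*}
\PP(u_i>a-2\epsilon)=\frac{K}{8N},\qquad \omega:=\PP(u_i>a-\epsilon)=\frac{K}{8(e+1)N}.
\end{align*}
Let $G_i:=\{u_i>a-\epsilon\}$, and let $F_i$ be the event that fewer than $K$ customers $i'\ne i$ have $u_{i'}>a-2\epsilon$. These two events are independent, and $\PP(F_i)\ge7/8$ by Markov's inequality.

The regret of a round $t$ in the block is at least
\begin{align}\label{eq:swap}
\frac\epsilon6\sum_{i=1}^N\one\{G_i\cap F_i\}\,\one\{i\notin\sS_t\}.
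\end{align}
Indeed, if some term is nonzero, then at most $K$ customers exceed $a-2\epsilon$. The customers counted in \eqref{eq:swap} can then be inserted one at a time, each into a free place or in place of a customer $i'$ with $u_{i'}\le a-2\epsilon$. Each insertion gains at least $\epsilon/6$, because $\phi\ge1/2$ and $\phi'\ge1/6$ on $[0,1]$.

Let $T_i\le M$ be the number of selections of $i$ in the block. Let $Q$ be the law of the observations up to the end of the block, and $Q_u$ their law given $u_i=u$. Convexity of relative entropy, the chain rule and \eqref{eq:phi} below give $\mathrm{KL}(Q\|Q_u)\le a^2\,\E T_i/8$ for every $u\in[0,a]$. By Pinsker's inequality,
\begin{align*}
\E[T_i\mid G_i]\le\E T_i+\tfrac14Ma\sqrt{\E T_i}.
\end{align*}
Since $\sum_i\E T_i\le KM$, we get $\sum_i\E[T_i\mid G_i]\le KM+\frac14Ma\sqrt{NKM}\le\frac34NM$. By \eqref{eq:swap}, the expected regret of the block is at least
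\begin{align*}
\frac{\epsilon\omega}{6}\sum_{i=1}^N\Big(\frac78M-\E[T_i\mid G_i]\Big)\ge\frac{\epsilon\omega NM}{48}\ge\frac{c\sqrt{NKM}}{\ell}.
\end{align*}
Sum over the $m$ blocks, and use $M\ge T/(2m)$ and $m\ge n/2$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:lower}(b)}

Put $M:=\lfloor T/(m-1)\rfloor$ and $\epsilon:=\sqrt{(\log M)/M}$. By hypothesis, $M$ exceeds a large universal constant. Let $\alpha_i=0$ and $\beta_{i,m}=1$, and let the other $\beta_{i,j}$ be independent and uniform on $[-1,1]$. Use $m-1$ blocks of $M$ rounds, with zero features in any remaining round.

In block $j$, let $\mu_{i,t}$ and $v_{i,t}$ be the posterior mean and standard deviation of $\beta_{i,j}$ given the earlier observations, and set
\begin{align*}
\bx_{i,t}:=\min\{1,\epsilon/v_{i,t}\}\,(\bm e_j-\mu_{i,t}\bm e_m).
\end{align*}
Given $\sH_t$, the logits $\hat\bx_{i,t}^\top\bth_i$ are then independent and log-concave, with mean $0$ and standard deviations $s_{i,t}:=\min\{\epsilon,v_{i,t}\}$.

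We first show that $\E s_{i,t}\ge\epsilon/2$. Let $H_{i,t}\le\log2$ be the differential entropy of the posterior of $\beta_{i,j}$. It equals $\log2$ at the start of the block. Its expected decrease in one round is the mutual information between $\beta_{i,j}$ and that round's observations. Given $\sH_t$, this is at most $I_{i,t}\le\E_t\kl(p_{i,t},1/2)\le\epsilon^2/8$, by \eqref{eq:phi}. Hence $\E[\log2-H_{i,t}]\le\frac18\log M$ throughout the block.

The Gaussian has the largest entropy for a given variance. So $v_{i,t}<\epsilon$ implies $H_{i,t}\le\log(\sqrt{2\pi e}\,\epsilon)$, and thus $\log2-H_{i,t}\ge\frac14\log M$ for large $M$. Markov's inequality gives $\PP(v_{i,t}<\epsilon)\le1/2$, as required.

Taylor's theorem gives $|\bar p_{i,t}-\frac12|\le\epsilon^2/8$. Given $\sH_t$, every policy therefore earns at most $K(\frac12+\epsilon^2/8)$ in expectation. Divide the customers into $K$ pairs. Taking the better member of each pair is feasible, so the optimal selection earns at least
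\begin{align*}
K\Big(\frac12-\frac{\epsilon^2}8\Big)+\frac12\sum_{\text{pairs }(i,i')}\E_t|p_{i,t}-p_{i',t}|.
\end{align*}
Let $\tilde p_{i,t}$ be a conditionally independent copy of $p_{i,t}$. By independence, the triangle inequality and Lemma \ref{lem:shape}(a),
\begin{align*}
\E_t|p_{i,t}-p_{i',t}|\ge\tfrac12\E_t|p_{i,t}-\tilde p_{i,t}|\ge cs_{i,t}.
\end{align*}
The expected regret of each round is thus at least $cK\epsilon-K\epsilon^2/4$, which is of order $N\epsilon$ for large $M$. The total is at least $cN(m-1)\sqrt{M\log M}\ge cN\sqrt{nT\log(T/n)}$. \hfill$\Box$

\section{Conclusion}\label{sec:conclusion}

For independent log-concave priors and given contexts, the worst-case Bayesian regret of the customer selection problem has order $D\sqrt{nT}$, and the OLS algorithm with exact inference attains it. Contexts that react to the history raise the order by a factor $\sqrt{\log T}$. Two questions remain open: 1) whether Theorem \ref{thm:main} holds without Assumption \ref{ass:lc}, where our bounds differ by the square root of a logarithm; 2) whether a closed-form approximate posterior update can keep the optimal rate.

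\appendices

\section{Auxiliary Facts}\label{app:facts}

\emph{Logistic function.} For all real $u$ and $w$,
\begin{align}\label{eq:phi}
e^{-|w|}\le\frac{\phi'(u+w)}{\phi'(u)}\le e^{|w|},\qquad
\kl(\phi(u+w),\phi(u))=\int_0^w v\,\phi'(u+v)\,dv\le\frac{w^2}8 .
\end{align}
The first statement follows from $|\phi''|\le\phi'$. The second follows by differentiating in $w$ and using $\phi'\le1/4$.

\emph{Log-concave variables} \cite[Theorem 5.1, Lemmas 5.5 and 5.7]{lv}. Linear images of log-concave distributions are log-concave. A log-concave real variable $W$ with mean $0$ and variance $1$ has density at most $1$, and $\PP(|W|>v)\le e^{1-v}$ for all $v\ge0$.

\emph{Covering numbers.} Haussler \cite[Corollary 3]{haussler} proved the following. Let a class of $[0,1]$-valued functions have pseudo-dimension at most $n$. Then, for every probability measure $P$ and $0<\epsilon\le1$, its $\epsilon$-packing number in $L^1(P)$ is at most $e(n+1)(2e/\epsilon)^n$.

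We apply this to
\begin{align*}
\mathcal G:=\big\{(g_t(\phi(\hat\bx_t^\top\bth)))_{t\in J}:\bth\in\R^n\big\},
\end{align*}
where the contexts are deterministic and each $g_t:[0,1]\to[0,R]$ is nondecreasing. Viewed as a class of functions of $t$, it has pseudo-dimension at most $n$. To see this, note that any $n+1$ contexts satisfy a nontrivial relation $\sum_t\gamma_t\hat\bx_t=\bm0$. If these rounds were shattered, monotonicity would give $\bth,\bth'$ with $\gamma_t\hat\bx_t^\top(\bth-\bth')>0$ whenever $\gamma_t\ne0$, which contradicts the relation.

On $[0,R]^J$ we have $\|a-a'\|_2^2\le R\|a-a'\|_1$. Apply Haussler's bound to $\mathcal G/R$, with $P$ uniform on $J$ and $\epsilon=\min\{1,\eta^2/(R^2M)\}$. For every $\eta>0$, this gives a deterministic Euclidean $\eta$-net $\sV\subseteq\mathcal G$ with
\begin{align}\label{eq:cover}
\log|\sV|\le Cn\log(e+R^2M/\eta^2).
\end{align}

\emph{Maximal inequality.} If $\E e^{X_v}\le1$ for every $v$ in a finite set $\sV$, then Jensen's inequality gives
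\begin{align}\label{eq:max}
\E\max_{v\in\sV}X_v\le\log|\sV|.
\end{align}

\section{Proof of Lemmas}\label{app:lemmas}

Given $\sH_t$, the selection $\sS_t$ is independent of $(\bTh,z_t)$. Therefore $z_t\sim\mathrm{Bern}(\bar p_t)$ given $(\sH_t,\sS_t)$. Also, given $(\sH_t,\bTh)$, the variables $y_t$ and $z_t$ are independent with means $\pi_t$ and $p_t$.

\subsection{Proof of Lemma \ref{lem:decomp}}

Given $\sH_t$, the expected regret of round $t$ is
\begin{align*}
\sum_id_{i,t}\big(\E_t[Y_{i,t}p_{i,t}]-\pi_{i,t}\bar p_{i,t}\big)=\sum_id_{i,t}\Delta_{i,t},
\end{align*}
which proves the first claim. With $\max\emptyset=-\infty$, define
\begin{align*}
\tau_t:=\frac1{d_{i,t}}\Big(\max_{\sS\in\sA_t:\,i\notin\sS}\ \sum_{j\in\sS}d_{j,t}p_{j,t}
-\max_{\sS\in\sA_t:\,i\in\sS}\ \sum_{j\in\sS\setminus\{i\}}d_{j,t}p_{j,t}\Big).
\end{align*}
At least one maximum is finite, and $\tau_t$ depends only on $(\bth_j)_{j\ne i}$. By optimality, $Y_t=1$ implies $p_t\ge\tau_t$, and $Y_t=0$ implies $p_t\le\tau_t$.

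Since $\tau_t$ and $p_t$ are independent given $\sH_t$,
\begin{align*}
\Delta_t=\E_t\big[(Y_t-\one\{\bar p_t>\tau_t\})(p_t-\bar p_t)\big].
\end{align*}
If the first factor is $1$, then $\bar p_t\le\tau_t\le p_t$. If it is $-1$, then $p_t\le\tau_t<\bar p_t$. In both cases the product equals $|p_t-\bar p_t|$, and $|\tau_t-p_t|\le|p_t-\bar p_t|$. This proves \eqref{eq:threshold}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:info}}

Consider a finite family $\sV$ of forecasts $v=(v_t)_{t\in J}$, where each $v_t\in(0,1)$ is $\sH_t$-measurable. Put
\begin{align*}
X_v:=\sum_{t\in J}y_t\Big(z_t\log\frac{v_t}{\bar p_t}+(1-z_t)\log\frac{1-v_t}{1-\bar p_t}\Big).
\end{align*}
Conditioning successively on $(\sH_t,\sS_t)$ shows that $\E e^{X_v}=1$. Let $v^*\in\sV$ be chosen as a function of $\bth$. Conditioning on $(\sH_t,\bTh)$ shows that
\begin{align*}
\E X_{v^*}=\sum_{t\in J}\E\big[\pi_t\big(\kl(p_t,\bar p_t)-\kl(p_t,v_t^*)\big)\big].
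\end{align*}
By \eqref{eq:max}, we obtain
\begin{align}\label{eq:infocover}
\sum_{t\in J}\E[\pi_tI_t]\le\log|\sV|+\sum_{t\in J}\E\,\kl(p_t,v_t^*).
\end{align}

For (a), let $\gamma:=n/(2M+2n)$. Take the net in \eqref{eq:cover} with $g_t$ the identity, $R=1$ and $\eta^2=n\gamma$. Replace each net point $w$ by the forecast $v_t:=\gamma+(1-2\gamma)w_t$. Since $M/\eta^2\le2(1+M/n)^2$, we have $\log|\sV|\le Cn\log(e+M/n)$. Moreover, $|v_t-w_t|\le\gamma$ and $v_t(1-v_t)\ge\gamma/2$. Let $v^*$ come from the net point nearest to $(p_t)_{t\in J}$. Then
\begin{align*}
\sum_{t\in J}\kl(p_t,v^*_t)\le\sum_{t\in J}\frac{(p_t-v^*_t)^2}{v^*_t(1-v^*_t)}\le\frac4\gamma(\eta^2+M\gamma^2)\le6n ,
\end{align*}
and \eqref{eq:infocover} gives (a).

For (b), let $J=[T]$. Cover $[-L,L]^n$ to within $(nT)^{-1/2}$ in the maximum norm by at most $(1+L\sqrt{nT})^n$ points $\bm\vartheta$, and use the forecasts $v_t=\phi(\hat\bx_t^\top\bm\vartheta)$. The point nearest to $\bth$ has logit error at most $\sqrt{n/T}$ in every round. By \eqref{eq:phi}, the last sum in \eqref{eq:infocover} is at most $n/8$. \hfill$\Box$

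\subsection{Proof of Lemma \ref{lem:local}}

All sums and inner products run over $t\in J$. Write
\begin{align*}
a_t:=g_t(p_t),\qquad \bar a_t:=g_t(\bar p_t),\qquad \xi_t:=y_t(z_t-\bar p_t),\qquad \Lambda:=\log(e+R^2M/n).
\end{align*}
The quantity to be bounded is $V:=\sum_t\E[\pi_t(a_t-\bar a_t)^2]=\sum_t\E[y_t(a_t-\bar a_t)^2]$, which is finite. Since $g_t$ is nondecreasing and $1$-Lipschitz,
\begin{align}\label{eq:V}
V\le\sum_t\E[\pi_t(a_t-\bar a_t)(p_t-\bar p_t)]=\E\langle a-\bar a,\xi\rangle .
\end{align}
For bounded $\sH_t$-measurable weights $w_t$, Hoeffding's lemma applied given $(\sH_t,\sS_t)$ yields
\begin{align}\label{eq:hoeffding}
\E\exp\Big(\sum_t\big(w_t\xi_t-y_tw_t^2/8\big)\Big)\le1 .
\end{align}
Let $\mathcal W$ be a finite deterministic set of vectors of Euclidean norm at most $\eta$. Apply \eqref{eq:hoeffding} and \eqref{eq:max} to the vectors $\lambda w$, $w\in\mathcal W$, and optimize over $\lambda>0$. This gives
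\begin{align}\label{eq:finite}
\E\max_{w\in\mathcal W}\langle w,\xi\rangle\le\eta\sqrt{\tfrac12\log|\mathcal W|}.
\end{align}

For $j\ge0$, let $\sV_j$ be the net in \eqref{eq:cover} with radius $\eta_j:=2^{-j}\sqrt n$. Then $\log|\sV_j|\le Cn(\Lambda+j)$. Let $a^j\in\sV_j$ be nearest to $a$. The increment $a^j-a^{j-1}$ belongs to a deterministic set of at most $|\sV_j||\sV_{j-1}|$ vectors of norm at most $3\eta_j$. Since $a^j\to a$ uniformly, \eqref{eq:finite} gives
\begin{align}\label{eq:chain}
\E\langle a-a^0,\xi\rangle\le C\sum_{j\ge1}2^{-j}n\sqrt{\Lambda+j}\le Cn\Lambda .
\end{align}

For the coarsest net, apply \eqref{eq:hoeffding} with the $\sH_t$-measurable weights $w_t=v_t-\bar a_t$, for each $v\in\sV_0$. By \eqref{eq:max} and $\|a-a^0\|_2^2\le n$,
\begin{align}\label{eq:top}
\E\langle a^0-\bar a,\xi\rangle\le\log|\sV_0|+\frac18\sum_t\E\big[y_t(a_t^0-\bar a_t)^2\big]\le Cn\Lambda+\frac{V+n}4 .
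\end{align}
Adding \eqref{eq:chain} and \eqref{eq:top} and using \eqref{eq:V}, we get $V\le Cn\Lambda+V/4$. Hence $V\le Cn\Lambda$. \hfill$\Box$

\end{document}
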